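\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\TU}{\mathrm{TrieUnifrac}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\win}[1]{\langle #1\rangle}

\begin{document}

\title[TrieUnifrac]{TrieUnifrac: An $L_1$ approximation of optimal order for the de Bruijn earth mover's distance between long circular genomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The earth mover's distance on a tree is an $L_1$ distance, which is why EMDUnifrac can evaluate it in a single pass. McClelland and Koslicki remark that this advantage is lost on the de Bruijn graph, where reference-free comparisons of samples are made. We determine the size of the loss. For the $k$-mer spectra of circular genomes of length $N\ge k^2$, the least distortion with which the earth mover's distance on the full undirected de Bruijn graph embeds into $L_1$ is
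\[
\Theta\big(\log\min\{k,\log N\}\big),
\]
with constants independent of the alphabet. The upper bound is attained by the Unifrac distance on one fixed tree, the trie of $k$-mers. The lower bound holds for binary genomes and for every map into $L_1$, linear or not. For arbitrary distributions on $k$-mers the least distortion is $\Theta(\log k)$, attained by averaging over random trees.
\end{abstract}

\maketitle

\section{Introduction}

Microbial communities can be compared by asking how much work it takes to turn one into the other. When the organisms have been placed on a phylogeny, this earth mover's distance is the weighted Unifrac distance \cite{EM}. The EMDUnifrac algorithm of McClelland and Koslicki \cite{McK} computes it in one pass over the tree, along with a vector of differential abundances whose $\ell_1$ norm is the distance. When no reference is available, one can instead transport $k$-mer frequencies along a de Bruijn graph, as proposed by Mangul and Koslicki \cite{MaK}. The paper \cite{McK} ends by observing that its use of the tree structure does not carry over to that graph. It leaves open whether a tree, a mixture of trees, or some other $\ell_1$ formula could give the de Bruijn distance approximately.

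In this article, we answer that question up to constant factors. For circular genomes of length $N\ge k^2$, the Unifrac distance on the trie of $k$-mers is within a factor $O(\log\min\{k,\log N\})$ of the de Bruijn distance, and we construct genomes on which no $L_1$ representation does better. The general embedding theorems \cite{Ch,FRT} give only a factor linear in $k$. Lower bounds for embedding earth mover's distances into $L_1$ are known for cubes, grids and diamond graphs \cite{KN,NS,BGS,GO,GORY}. We know of no earlier unbounded lower bound for de Bruijn graphs, even when all distributions are allowed.

We first define the two distances and state the results. We then describe their consequences and their relation to earlier work. The proofs come last: an entropy argument for the upper bound, and a martingale of flows for the lower bound.

\section{Comparing $k$-mer spectra on a tree}

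Let $\Sigma$ be a finite alphabet containing the letters $0$ and $1$, and let $k\ge2$. The \textit{de Bruijn graph} has as vertices all the words of $\Sigma^k$, called $k$-mers. Each word of length $k+1$ gives an undirected edge of length one between its first $k$ letters and its last $k$ letters. The graph distance $d$ is at most $k$. For probability distributions $P,Q$ on $\Sigma^k$, let $\Gamma(P,Q)$ be the set of nonnegative matrices with row sums $P$ and column sums $Q$, and put
\[
\EMD(P,Q)=\min_{M\in\Gamma(P,Q)}\sum_{x,y}d(x,y)M_{x,y}.
\]

A \textit{genome} of length $N$ is a circular sequence of $N$ letters. Its \textit{spectrum} is the distribution of the $k$-mer starting at a uniformly random position. A function on $\Sigma^k$ is \textit{balanced} if summing out the first letter and summing out the last letter give the same function on $\Sigma^{k-1}$. Spectra are balanced, and so are mixtures of spectra.

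The \textit{trie} has as nodes all words of length at most $k$. The parent of a word is obtained by deleting its last letter, and all branches have length one. The Unifrac distance on this tree is
\begin{equation}\label{eq:trie}
\TU(P,Q)=\sum_{m=1}^k\ \sum_{w\in\Sigma^m}\Big|\sum_{v\in\Sigma^{k-m}}\big(P(wv)-Q(wv)\big)\Big|.
\end{equation}
By \cite{EM}, it is the earth mover's distance for the trie metric. For spectra, the $m$th term is a normalized $m$-gram distance in the sense of Ukkonen \cite{Uk}. As an example, take $k=2$ and the genomes $0011$ and $0101$. Moving mass $1/4$ from $00$ to $01$ and mass $1/4$ from $11$ to $10$ is optimal, so $\EMD=1/2$, while $\TU=1$.

A map $\Phi$ from a set of distributions into an $L_1$ space has \textit{distortion} at most $D$ if, after rescaling,
\[
\EMD(P,Q)\le\|\Phi(P)-\Phi(Q)\|_1\le D\cdot\EMD(P,Q)
\]
for all $P,Q$ in the set. Let $D(k,N)$ be the least distortion for the set of spectra of genomes of length $N$. Throughout, $\log$ is the logarithm to base two. Theorem \ref{thm:main} states that
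\[
D(k,N)=\Theta\big(\log\min\{k,\log N\}\big)\qquad\text{for }N\ge k^2,
\]
and that \eqref{eq:trie} attains this order. This may be read as follows.
\begin{quote}
For genomes of length at least $k^2$, adding up the differences in substring frequencies is, up to a constant factor in the worst case, the most faithful $L_1$ substitute for transport on the de Bruijn graph.
\end{quote}

\section{Application to reference-free comparison}

The upper bound, Theorem \ref{thm:upper}, applies to any two balanced distributions, and hence to communities of circular genomes with arbitrary abundances. If at most $s$ distinct $k$-mers occur, the approximation factor is at most $2(1+\ln k)$ and is also $O(\log\log(sk))$. The relevant part of the trie has at most $sk+1$ nodes. Over a fixed alphabet, the distance and the differential abundance vector of \cite{McK} can therefore be found in time $O(sk)$. Any minimizing flow for the trie is within the same factor of optimal on the de Bruijn graph.

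Balance is needed here: the $k$-mers $01^{k-1}$ and $1^k$ are adjacent, yet lie at distance $2k$ in the trie. For unbalanced distributions, such as $k$-mer counts of raw reads, Theorem \ref{thm:all} recovers the factor $O(\log k)$ with a random tree.

The lower bound, Theorem \ref{thm:lower}, covers every fixed rule that turns each spectrum into a vector and then takes $\ell_1$ distances. This includes Unifrac on any tree, averages of Unifrac over trees, and weighted counts of substrings or gapped patterns. It does not restrict algorithms that examine the two samples together. Its constant is small, so it describes growth and gives no useful numerical bound at, say, $k=31$. All of our results concern the full de Bruijn graph. Distances measured within the subgraph of observed $k$-mers, as in \cite{Me}, are not covered.

\subsection{Comparison to earlier bounds}

Random tree embeddings \cite{Ch,FRT} give distortion $O(\log n)$ for the earth mover's distance on any $n$-point metric. This is $O(k\log|\Sigma|)$ here, or $O(\log N)$ if the tree is built from the $k$-mers of two given genomes. Total variation gives distortion $k$. Our upper bound is of the order of the logarithm of the best of these.

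The closest lower bounds are those of Gartland and Ostrovskii \cite{GO}, who found the sharp order for planar grids and diamond graphs, improving on \cite{NS,BGS}. We follow their plan of testing a linear map on signed sums at each scale and adding the scales by a Sobolev-type inequality. Their inequality controls the map through the vectors $\delta_x-\delta_y$ for edges $xy$. These vectors are not balanced, so a map defined on spectra gives no information about them. We replace them with a bounded martingale of balanced vectors. This construction and the entropy bound of Lemma \ref{lem:scale} are the main new steps.

Three ingredients are known in substance, and we prove them in the form needed. Lemma \ref{lem:sob} is a special case of the martingale inequality of Ayoush, Stolyarov and Wojciechowski \cite[Theorem 1.10]{ASW}. Lemma \ref{lem:lin} is a lattice version of the passage from nonlinear to linear maps in \cite{NS,GNS}. The trees in Theorem \ref{thm:all} combine minimizers and min-wise hashing \cite{SWA,Ro,Br} with hierarchical random partitions \cite{Ba}.

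\section{Proof of optimality}

\subsection{Definitions and first estimates}

For a real function $\nu$ on words of length $m$ and $a+b\le m$, write
\[
\nu^{a,b}(w)=\sum_{u\in\Sigma^a}\sum_{v\in\Sigma^b}\nu(uwv)\qquad(w\in\Sigma^{m-a-b}).
\]
Taking such marginals does not increase the $\ell_1$ norm. An \textit{edge flow} for $\xi:\Sigma^k\to\mathbb R$ is a function $J:\Sigma^{k+1}\to\mathbb R$ with $J^{0,1}-J^{1,0}=\xi$. When $\xi$ has total zero, let $\|\xi\|$ be the least value of $\|J\|_1$ over its edge flows. This is a norm, and the usual decomposition of a flow into paths gives $\EMD(P,Q)=\|P-Q\|$.

If $\xi$ has at most $s$ nonzero entries, then some minimizing $J$ has at most $sk$ nonzero entries. Indeed, a basic optimal solution of the transportation problem between the positive and negative parts of $\xi$ uses at most $s$ pairs, and we may route each along a shortest path.

If $\xi$ is balanced, then $\xi^{a,b}$ depends only on $a+b$, and we denote it by $\xi_{a+b}$. For balanced $P,Q$ and $\xi=P-Q$, formula \eqref{eq:trie} becomes $\TU(P,Q)=\sum_{r=0}^{k-1}\|\xi_r\|_1$.

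\begin{lemma}\label{lem:dist}
If two $k$-mers $x,y$ have a common substring of length $k-r$, then $d(x,y)\le2r$. Consequently $\EMD(P,Q)\le\TU(P,Q)$ for all $P,Q$.
\end{lemma}

\begin{proof}
Write $x=uwv$ and $y=u'wv'$ with $|w|=k-r$. Shift $w$ to the left end, then to the right end while entering $u'$ just before it, and then back while entering $v'$. This is a walk from $x$ to $y$ of length $|u|+r+|v'|$. The mirror-image walk has length $|v|+r+|u'|$. The two lengths sum to $4r$, which proves the first claim. Two $k$-mers at trie distance $2r$ share a prefix of length $k-r$, so the trie metric dominates $d$.
\end{proof}

The next lemma records what balance means for a flow.

\begin{lemma}\label{lem:affine}
Let $\xi$ be balanced with total zero, and let $J$ be an edge flow for $\xi$. Then
\begin{equation}\label{eq:slope}
J^{a,b+1}-J^{a+1,b}=\xi_{a+b}\qquad(a+b\le k).
\end{equation}
In particular, for each $n\le k+1$ and each word $w$ of length $k+1-n$, the function $a\mapsto J^{a,n-a}(w)$ is affine on $\{0,\dots,n\}$. Moreover,
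\begin{equation}\label{eq:one}
\|\xi_r\|_1\le\frac{2\|\xi\|}{r+1}\qquad(0\le r\le k).
\end{equation}
\end{lemma}

\begin{proof}
Taking a marginal of $J^{0,1}-J^{1,0}=\xi$ gives \eqref{eq:slope}. Summing it over $a+b=r$ gives $J^{0,r+1}-J^{r+1,0}=(r+1)\xi_r$. Choosing $J$ to be minimizing yields \eqref{eq:one}.
\end{proof}

\subsection{Proof of the upper bound}

By \eqref{eq:one}, each of the roughly $\log k$ dyadic scales of $r$ contributes $O(\|\xi\|)$ to $\TU$. For a sparse flow the total can be bounded much better. The norm $\|\xi_r\|_1$ decreases only where the flow branches. By Lemma \ref{lem:affine}, branching at one offset forces branching at most other offsets, unless parts of the flow cancel. Branching uses up entropy and cancellation uses up mass, and both are limited.

To measure branching, fix an integer $c\ge1$. For a nonnegative function $\nu$ on words of length $m\ge c$, put
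\[
\beta(\nu)=\sum_{w\in\Sigma^{m-c}}\Big(\sum_{u\in\Sigma^c}\nu(uw)-\max_{u\in\Sigma^c}\nu(uw)\Big).
\]
This is the least mass on which one errs when guessing the first $c$ letters from the others.

\begin{lemma}\label{lem:beta}
The following hold.
\begin{enumerate}
\item[(i)] $\beta$ is monotone and positively homogeneous, and $\beta(\nu+\nu')\le\beta(\nu)+\|\nu'\|_1$ for $\nu,\nu'\ge0$.
\item[(ii)] $\beta(\nu)\le\beta(\nu^{0,b})$ if $m-b\ge c$.
\item[(iii)] $\|\nu\|_1-\|\nu^{c,0}\|_1\le2\beta(|\nu|)$ for every real function $\nu$.
\item[(iv)] $\beta(\nu)\le H(\nu)-H(\nu^{c,0})$ if $\nu$ is a probability distribution, where $H$ is Shannon entropy with natural logarithms.
\end{enumerate}
\end{lemma}

\begin{proof}
The error of a fixed guessing rule is the mass of a fixed set of words, and $\beta$ is the minimum over rules. This gives (i). Allowing only rules that ignore the last $b$ letters gives (ii). For (iii), sum over $w$ the inequality
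\[
\Big|\sum_u\nu(uw)\Big|\ge2\max_u|\nu(uw)|-\sum_u|\nu(uw)|.
\]
The right side of (iv) is the conditional entropy of the first $c$ letters given the others. Each conditional distribution $\pi$ satisfies $1-\max\pi\le-\ln\max\pi\le H(\pi)$, which proves (iv).
\end{proof}

\begin{lemma}\label{lem:scale}
Let $\xi$ be balanced, and let $J$ be an edge flow for $\xi$ with $\|J\|_1=1$ and at most $S$ nonzero entries. Put $\alpha(a,b)=\|J^{a,b}\|_1$. If the integers $r\ge1$ and $n$ satisfy $16r\le n\le k/3$, then
\[
r\big(\|\xi_{3r-1}\|_1-\|\xi_{6r-1}\|_1\big)\le\frac{288\,r\ln S}{n}+4\big(\alpha(r,r)-\alpha(n,n)\big).
\]
\end{lemma}

\begin{proof}
Use $\beta$ with $c=3r$. Put $\Delta=\alpha(r,r)-\alpha(n,n)$ and, for words $y$ of length $k+1-n$,
\[
M(y)=\max_{0\le a\le n}|J^{a,n-a}(y)|.
\]
It suffices to prove the three inequalities
\begin{align}
r\big(\|\xi_{3r-1}\|_1-\|\xi_{6r-1}\|_1\big)&\le4\beta(M)+4\Delta,\label{eq:s1}\\
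\beta(M)&\le\frac{24}{n}\sum_{a=0}^n\beta\big(|J^{a,n-a}|\big),\label{eq:s2}\\
\sum_{a=0}^n\beta\big(|J^{a,n-a}|\big)&\le3r\ln S.\label{eq:s3}
\end{align}

For \eqref{eq:s1}, note that $r\xi_{3r-1}=J^{r,2r}-J^{2r,r}$ by \eqref{eq:slope}. Thus $r|\xi_{3r-1}|\le\nu$, where $\nu=|J^{r,2r}|+|J^{2r,r}|$. By parts (iii), (i) and (ii) of Lemma \ref{lem:beta}, the left side of \eqref{eq:s1} is at most $2\beta(\nu^{0,n-3r})$. The function $\nu^{0,n-3r}$ dominates $|J^{r,n-r}|+|J^{2r,n-2r}|$, and the excess has total mass
\[
\alpha(r,2r)-\alpha(r,n-r)+\alpha(2r,r)-\alpha(2r,n-2r)\le2\Delta,
\]
since $\alpha$ is nonincreasing in each argument. As $|J^{r,n-r}|+|J^{2r,n-2r}|\le2M$, part (i) gives $\beta(\nu^{0,n-3r})\le2\beta(M)+2\Delta$, as required.

For \eqref{eq:s2}, let $\psi$ be an affine function on $\{0,\dots,n\}$ with $\max|\psi|=\mu$. Call $a$ bad for $\psi$ if $|\psi(a)|<\mu/8$. If there is a bad point, the slope has absolute value at least $7\mu/(8n)$. Hence there are at most $2n/7+1$ bad points. Given two affine functions $\psi,\psi'$, at least $3n/7-1\ge n/3$ points are bad for neither, so
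\begin{equation}\label{eq:two}
\sum_{a=0}^n\min\{|\psi(a)|,|\psi'(a)|\}\ge\frac n{24}\min\{\max|\psi|,\max|\psi'|\}.
\end{equation}
Now fix a word $w$ of length $k+1-n-c$. The functions $\psi_u(a)=J^{a,n-a}(uw)$, for $u\in\Sigma^c$, are affine by Lemma \ref{lem:affine}. Let $u_*$ maximize $M(uw)$. For each $a$,
\[
\sum_u|\psi_u(a)|-\max_u|\psi_u(a)|\ge\sum_{u\ne u_*}\min\{|\psi_u(a)|,|\psi_{u_*}(a)|\}.
\]
To see this, bound the summand of a maximizing index, if that index is not $u_*$, by $|\psi_{u_*}(a)|$, and every other summand by $|\psi_u(a)|$. By \eqref{eq:two}, the sum of the right side over $a$ is at least $\frac n{24}\sum_{u\ne u_*}M(uw)$. Summing over $w$ proves \eqref{eq:s2}.

For \eqref{eq:s3}, let $p=|J|$, a probability distribution, and let $H_i=H(p^{i,n})$ for $0\le i\le n+c$. These marginals exist because $2n+c\le k$. The numbers $H_i$ lie in $[0,\ln S]$. Parts (i), (ii) and (iv) of Lemma \ref{lem:beta} give
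\[
\beta\big(|J^{a,n-a}|\big)\le\beta(p^{a,n-a})\le\beta(p^{a,n})\le H_a-H_{a+c}.
\]
The sum over $a$ telescopes to at most $c\ln S$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $P\ne Q$ be balanced distributions that differ on at most $s$ of the $k$-mers, and put $\theta=\lceil\log(288\ln(sk)\log k)\rceil$. Then
\[
\EMD(P,Q)\le\TU(P,Q)\le\min\{2(1+\ln k),\ 28\theta+9\}\cdot\EMD(P,Q).
\]
\end{theorem}

\begin{proof}
The first inequality is in Lemma \ref{lem:dist}, and the factor $2(1+\ln k)$ follows by summing \eqref{eq:one}. For the other factor, rescale $\xi=P-Q$ so that $\|\xi\|=1$, and choose a minimizing edge flow with at most $S=sk$ nonzero entries. Set $\xi_r=0$ for $r\ge k$, and put $f_i=\|\xi_{3\cdot2^i-1}\|_1$ and $Z=\sum_{i\ge0}2^if_i$. Since $\|\xi_r\|_1$ is nonincreasing and $\|\xi_0\|_1+\|\xi_1\|_1\le3$, we have
\[
\sum_{r\ge0}\|\xi_r\|_1\le3+3Z,\qquad\frac Z2\le\sum_{i\ge0}2^i(f_i-f_{i+1}).
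\]
At most $\log k$ indices $i$ satisfy $2^{i+\theta}\le k/3$. For these, apply Lemma \ref{lem:scale} with $r=2^i$ and $n=2^{i+\theta}$, which is allowed as $\theta\ge4$. The entropy terms sum to at most $1$ by the choice of $\theta$. The other terms telescope to at most $4\theta$, since $0\le\alpha\le1$.

Any remaining index with $f_i\ne0$ satisfies $2^{-\theta}k/3<2^i\le k/3$. There are at most $\theta$ such indices, and each contributes at most $2^if_i\le2/3$ by \eqref{eq:one}. Thus $Z\le2+28\theta/3$, and $3+3Z\le28\theta+9$.
\end{proof}

\subsection{Construction of the hard example}

We build flows that slide a window along a random word. The window loses letters on the left while it gains letters on the right. A correlation between a block that is about to leave and a block that has just arrived is invisible before and after the period in which both are in view. We can therefore reroute a flow by imposing such a correlation, without changing its sources or sinks. Passing gradually from one correlation to another changes the sources and sinks by a balanced vector. We do this at $L$ nested scales while keeping the total mass fixed.

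Fix an integer $L\ge1$, put $\lambda=4L$ and $R=8L\,2^L$, and assume $k\ge2R$. For $1\le j\le L$, divide $\{0,\dots,R-1\}$ into consecutive intervals of length $\ell=R/2^{j-1}$, called the intervals of \textit{level} $j$. To each such interval $I=\{\sigma,\dots,\sigma+\ell-1\}$ assign two \textit{blocks} of positions,
\[
A_I=\{\sigma+3\ell/4+2i:1\le i\le2L\},\qquad
B_I=\{k+\sigma+\ell/4-\lambda+2i:1\le i\le2L\}.
\]
Since $\ell/4=2^{L-j}\lambda$, we have
\begin{equation}\label{eq:blocks}
A_I\subset(\sigma+3\ell/4,\ \sigma+\ell],\qquad B_I\subset(k+\sigma,\ k+\sigma+\ell/4].
\end{equation}
The number $\sigma+3\ell/4$ is an odd multiple of $2^{L-j}\lambda$, so it determines $I$. The same holds for $\sigma+\ell/4$. It follows that all blocks, of all levels, are pairwise disjoint.

Let $\Omega$ be the set of binary words $x$ of length $k+R$ that are arbitrary on the blocks, have $x_{R+2}=x_{R+3}=1$, and are zero elsewhere. Then $|\Omega|\le2^R$. The substring $11$ occurs in $x$ only at positions $R+2,R+3$. Let $\E$ denote the average over $\Omega$. For $h:\Omega\to\mathbb R$, define a function on words of length $m$ by
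\[
\win h_t^m=\E\big[h(x)\,\delta_{x_{t+1}\cdots x_{t+m}}\big],\qquad\text{and write }\win h_t=\win h_t^k.
\]
We call $\{t+1,\dots,t+m\}$ the \textit{window}. For weights $W(t,x)$, where $0\le t<R$ and $x\in\Omega$, put
\[
\partial W=\sum_{t=0}^{R-1}\big(\win{W(t,\cdot)}_t-\win{W(t,\cdot)}_{t+1}\big).
\]
The function $\sum_t\win{W(t,\cdot)}_t^{k+1}$ is an edge flow for $\partial W$, so
\begin{equation}\label{eq:cost}
\|\partial W\|\le\sum_t\E|W(t,\cdot)|.
\end{equation}

The weights will be indexed by a rooted tree of depth $L$. Each internal node $v$ has four children $v\omega\varepsilon$, where $\omega\in\{0,1\}$ and $\varepsilon\in\{+,-\}$. If $v$ has depth $j-1$, we call $v\omega$ a \textit{fork} of level $j$. There are $n_j=4^j/2$ forks of level $j$. Give the nodes of each depth distinct codes $\hat v\in\{0,1\}^{2L}$. For a node $v$ of depth $j$ and an interval $I$ of level $j$, let
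\[
g_{I,v}(x)=4^L\cdot\mathbf 1\big[\,x|_{A_I}\oplus x|_{B_I}=\hat v\,\big],
\]
where $\oplus$ is coordinatewise addition modulo two. Averaging $g_{I,v}$ over the letters of either block gives the constant $1$. For fixed $I$, the functions $g_{I,v}$ have disjoint supports.

At the root, set $W_\emptyset=1$. Let $v$ have depth $j-1$, let $I=\{\sigma,\dots,\sigma+\ell-1\}$ have level $j$, and put $w_{I,v}(x)=\min_{t\in I}W_v(t,x)$. For $t\in I$ and $\tau=(t-\sigma)/\ell$, define
\begin{equation}\label{eq:rec}
W_{v\omega\pm}(t,\cdot)=W_v(t,\cdot)-w_{I,v}+w_{I,v}\big(\tau\,g_{I,v\omega\pm}+(1-\tau)\,g_{I,v\omega\mp}\big).
\end{equation}

\begin{lemma}\label{lem:weights}
Let $v$ have depth $j$. Then $W_v$ is nonnegative, takes values in $R^{-j}\mathbb Z$, depends only on the blocks of levels at most $j$, and satisfies $\E W_v(t,\cdot)=1$ for all $t$. If $j\ge1$, it is affine in $t$ on each interval of level $j$. If $j<L$, then
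\begin{equation}\label{eq:mass}
\sum_{I\text{ of level }j+1}|I|\,\E w_{I,v}\ge R/2.
\end{equation}
\end{lemma}

\begin{proof}
The statements before \eqref{eq:mass} follow from \eqref{eq:rec} by induction. Here we use that $0\le w_{I,v}\le W_v$ on $I$, that $\tau\in R^{-1}\mathbb Z$, and that $\E[w_{I,v}\,g_{I,v\omega\pm}]=\E w_{I,v}$ because $w_{I,v}$ does not depend on the blocks of $I$.

For $j=0$ the sum in \eqref{eq:mass} is $R$. For $j\ge1$, let $I,I'$ be the two halves of an interval of level $j$. An affine function on that interval is at least its mean throughout one of the halves. Thus $w_{I,v}(x)+w_{I',v}(x)$ is at least the mean of $W_v(\cdot,x)$ over $I\cup I'$. Averaging over $x$ gives $\E w_{I,v}+\E w_{I',v}\ge1$, and \eqref{eq:mass} follows.
\end{proof}

For each node $v$, and each fork $v\omega$ of level $j$, define
\begin{gather*}
z_v=\frac{\partial W_v-\partial W_\emptyset}{R},\qquad
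h_{I,v\omega}=\frac{w_{I,v}}2\big(g_{I,v\omega+}-g_{I,v\omega-}\big),\\
y_{v\omega}=\frac2{R\ell}\sum_{I\text{ of level }j}\ \sum_{t\in I}\win{h_{I,v\omega}}_t,
\end{gather*}
where $\ell=R/2^{j-1}$. The following lemma says that the $z_v$ form a bounded martingale of balanced vectors, and that the increments of one level cannot cancel one another.

\begin{lemma}\label{lem:mart}
The following hold.
\begin{enumerate}
\item[(i)] $z_\emptyset=0$ and $z_{v\omega\pm}=z_v\pm y_{v\omega}$. Also $\|z_v\|\le2$ and $\|y_{v\omega}\|\le1$.
\item[(ii)] Each $y_{v\omega}$ is balanced, has total zero, and is supported on $k$-mers occurring in words of $\Omega$. The vector $Ky_{v\omega}$ has integer entries, where $K=R^{L+1}|\Omega|$.
\item[(iii)] For each $j$ and every choice of signs, $\big\|\sum_{v\omega\text{ of level }j}\pm y_{v\omega}\big\|\ge n_j/32$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a fork $v\omega$ and an interval $I=\{\sigma,\dots,\sigma+\ell-1\}$ of the same level. Abbreviate $w=w_{I,v}$, $g_\pm=g_{I,v\omega\pm}$ and $h=h_{I,v\omega}$. By \eqref{eq:blocks}, a window of length $m\le k$ misses $B_I$ if $t=\sigma$, and misses $A_I$ if $t=\sigma+\ell$. Averaging first over the missed block gives
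\begin{equation}\label{eq:vanish}
\win{wg_\pm}_t^m=\win w_t^m\quad\text{and}\quad\win h_t^m=0\qquad\text{for }t\in\{\sigma,\sigma+\ell\},\ m\le k.
\end{equation}

(i) On $I$, the recursion \eqref{eq:rec} can be written as
\[
W_{v\omega\pm}-W_v=w\Big(\frac{g_++g_-}2-1\Big)\pm(2\tau-1)h.
\]
The first term does not depend on $t$. Its contribution to $\partial$ telescopes, and is zero by \eqref{eq:vanish}. For the second term, summation by parts and \eqref{eq:vanish} give
\[
\sum_{t\in I}(2\tau-1)\big(\win h_t-\win h_{t+1}\big)=\frac2\ell\sum_{t\in I}\win h_t.
\]
Summing over $I$ gives $z_{v\omega\pm}=z_v\pm y_{v\omega}$. By \eqref{eq:cost} and Lemma \ref{lem:weights}, $\|\partial W_v\|\le R$ for every node. This bounds both $z_v$ and $y_{v\omega}=(\partial W_{v\omega+}-\partial W_{v\omega-})/(2R)$ as claimed.

(ii) Summing out the last letter of $\sum_{t\in I}\win h_t$ gives $\sum_{t\in I}\win h_t^{k-1}$. Summing out the first gives $\sum_{t\in I}\win h_{t+1}^{k-1}$. The difference is $\win h_\sigma^{k-1}-\win h_{\sigma+\ell}^{k-1}=0$, so $y_{v\omega}$ is balanced. Its total is zero since $\E h=0$, and the claim about its support is immediate. Integrality holds because $2h$ takes values in $R^{-(L-1)}\mathbb Z$ and $\ell$ divides $R$.

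(iii) Let $\xi$ be the signed sum, and let $h_I=\sum\pm h_{I,v\omega}$ with the same signs. Put $r=\ell/4$ and $m=k-r$. Then
\[
\xi_r=\frac2{R\ell}\sum_{I\text{ of level }j}\ \sum_{t\in I}\win{h_I}_t^m.
\]
Each window here contains the positions $R+2$ and $R+3$, since $t<R$ and $m\ge7R/4$. The location of $11$ in the observed word therefore determines $t$, so the terms have disjoint supports.

For the $\ell/4$ values of $t$ with $\sigma+\ell/2\le t<\sigma+3\ell/4$, the window contains both $A_I$ and $B_I$, by \eqref{eq:blocks}. The observed word then determines all the $g_{I,v\omega\pm}(x)$, of which at most one is nonzero. As $w_{I,v}\ge0$, all contributions to one observed word have the same sign. For these $t$ we thus have
\[
\|\win{h_I}_t^m\|_1=\E|h_I|=\sum_{v\omega}\E w_{I,v}.
\]
Using \eqref{eq:mass}, we obtain
\[
\|\xi_r\|_1\ge\frac2{R\ell}\cdot\frac\ell4\cdot n_j\cdot\frac R{2\ell}=\frac{n_j}{4\ell}.
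\]
Finally, \eqref{eq:one} gives $\|\xi\|\ge(\ell/8)\|\xi_r\|_1\ge n_j/32$.
\end{proof}

\subsection{Proof of the lower bound}

We first show that a real martingale of this shape has small increments on average. As noted above, this is a case of \cite[Theorem 1.10]{ASW}.

\begin{lemma}\label{lem:sob}
Let real numbers $Z_v$ and $Y_{v\omega}$ satisfy $Z_\emptyset=0$ and $Z_{v\omega\pm}=Z_v\pm Y_{v\omega}$. Then
\[
\sum_{j=1}^L\frac1{n_j}\Big(\sum_{v\omega\text{ of level }j}Y_{v\omega}^2\Big)^{1/2}\le5\cdot4^{-L}\sum_{v\text{ of depth }L}|Z_v|.
\]
\end{lemma}

\begin{proof}
Let $a_j$ and $b_j$ be the $\ell_2$ and $\ell_1$ norms of the vector $(4^{-j}Z_v)$ indexed by the nodes of depth $j$. Write $Y_{v\omega}=Y'_{v\omega}+Y''_{v\omega}$, where $Y'_{v\omega}$ is the point of $[-|Z_v|,|Z_v|]$ nearest to $Y_{v\omega}$. Then
\[
\sum_{\omega,\pm}(Z_v\pm Y'_{v\omega})^2\le8Z_v^2,\qquad
2|Y''_{v\omega}|=|Z_{v\omega+}|+|Z_{v\omega-}|-2|Z_v|.
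\]
At depth $j$, the vector with entries $4^{-j}(Z_v\pm Y'_{v\omega})$ therefore has $\ell_2$ norm at most $a_{j-1}/\sqrt2$. The vector with entries $\pm4^{-j}Y''_{v\omega}$ has $\ell_1$ norm $b_j-b_{j-1}$. Hence $a_j\le a_{j-1}/\sqrt2+b_j-b_{j-1}$. Since $a_0=b_0=0$, summing gives $\sum_ja_j\le b_L/(1-2^{-1/2})$. Because $Z_{v\omega+}^2+Z_{v\omega-}^2\ge2Y_{v\omega}^2$, the $j$th term in the statement is at most $\sqrt2\,a_j$. Finally $\sqrt2/(1-2^{-1/2})<5$.
\end{proof}

Next, we replace an arbitrary map on a finite box by a linear map. The size of the box will control the length of the genomes.

\begin{lemma}\label{lem:lin}
Let $|\cdot|$ be a seminorm on $\mathbb R^n$ with $|e_i|\le1$ for the standard basis vectors, and let $\rho\ge2$ be an integer. Suppose that $F:\{-2\rho^3,\dots,2\rho^3\}^n\to L_1$ satisfies
\[
|m-m'|\le\|F(m)-F(m')\|_1\le D|m-m'|
\]
for all $m,m'$. Put $\eta=5Dn^2/\rho$. Then there is a linear map $\Lambda$ from $\mathbb R^n$ into an $L_1$ space with
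\[
|u|-\eta\le\|\Lambda u\|_1\le D|u|+\eta\qquad\text{for all }u\in\{-1,0,1\}^n.
\]
\end{lemma}

\begin{proof}
Let $G(m)$ be the average of $F$ over $m+\{0,\dots,\rho-1\}^n$, so that $\|G(m)-F(m)\|_1\le Dn\rho$. Put $G_i(m)=G(m+e_i)-G(m)$. Let $V=\{0,\dots,\rho^3-1\}^n$, and define
\[
\Lambda u=\Big(\sum_iu_iG_i(m)\Big)_{m\in V},
\]
with norm the average over $V$ of the $L_1$ norms. All points at which $F$ is evaluated below lie in its domain.

The vector $G_i(m)$ is the average, over a box of side $\rho$, of vectors of norm at most $D$. It therefore changes by at most $2D/\rho$ when one coordinate of $m$ changes by one. Walking from $m$ to $m+u$ one coordinate at a time gives
\[
\Big\|G(m+u)-G(m)-\sum_iu_iG_i(m)\Big\|_1\le2Dn^2/\rho.
\]
So $\|\Lambda u\|_1$ is within $2Dn^2/\rho$ of the average over $V$ of $\gamma(m)=\|G(m+u)-G(m)\|_1$. Since $0\le\gamma\le D|u|\le Dn$, the upper bound follows.

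For the lower bound, the triangle inequality gives
\[
\frac1{\rho^2}\sum_{i=0}^{\rho^2-1}\gamma(m+iu)\ge\frac{\|G(m+\rho^2u)-G(m)\|_1}{\rho^2}\ge|u|-\frac{2Dn}\rho.
\]
Translating $V$ by $iu$, with $i<\rho^2$, replaces at most a fraction $n/\rho$ of its points. This changes the average of $\gamma$ by at most $Dn^2/\rho$. Thus the average of $\gamma$ over $V$ is at least $|u|-3Dn^2/\rho$, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $L\ge1$ be an integer and $R=8L\,2^L$, and suppose that $k\ge2R$ and $N\ge k\,2^{C_0R}$. Then every map from the spectra of binary genomes of length $N$ into $L_1$ has distortion at least $L/704$. Here $\EMD$ may be taken over any finite alphabet $\Sigma\supseteq\{0,1\}$.
\end{theorem}

\begin{proof}
Let $\Phi$ have distortion $D$. We may assume $1\le D\le L$. Index the coordinates of $\mathbb R^n$ by the forks, so that $n\le4^L$, and put $|m|=\|\sum_im_iy_i\|$. Let $\rho=320Ln^2$.

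We first assign a genome to each $m\in\{-2\rho^3,\dots,2\rho^3\}^n$. Let $b$ be the sum, over $x\in\Omega$, of the $k$-mer count vectors of the circular sequences $0^kx$. It is balanced, and $\|b\|_1\le3k\,2^R$. With $K$ as in Lemma \ref{lem:mart} and $T=4\rho^3nK+1$, set
\[
c_m=Tb+K\sum_im_iy_i+\big(N-T\|b\|_1\big)\delta_{0^k}.
\]
We have $K\le4^R$, and $\rho$ and $n$ are bounded by fixed polynomials in $R$. Hence $T\|b\|_1\le k\,2^{C_0R}\le N$ for a suitable absolute $C_0$.

By Lemma \ref{lem:mart}(ii), $c_m$ is a balanced integer vector of total $N$. Each $y_i$ is supported within the support of $b$, and $\|y_i\|_1\le2\|y_i\|\le2$. The entries of the middle term are therefore less than $T$ in absolute value. So $c_m$ is nonnegative and has the same support as $b$.

Regard each $k$-mer $w$ as $c_m(w)$ parallel directed edges from its prefix of length $k-1$ to its suffix of length $k-1$. Balance says that in-degrees equal out-degrees. The edges form a connected graph, because the support of $b$ is a union of closed walks through the edge $0^k$. An Eulerian circuit spells a binary genome of length $N$ with spectrum $P_m=c_m/N$.

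Now $\EMD(P_m,P_{m'})=(K/N)|m-m'|$. Lemma \ref{lem:lin} applies to $F(m)=(N/K)\Phi(P_m)$ and gives a linear map $\Lambda$ with $\eta\le1/64$. Put $Y_{v\omega}=\Lambda e_{v\omega}$, and define $Z_v$ by $Z_\emptyset=0$ and $Z_{v\omega\pm}=Z_v\pm Y_{v\omega}$. By Lemma \ref{lem:mart}(i), $Z_v=\Lambda u$ for some $u\in\{-1,0,1\}^n$ with $|u|=\|z_v\|\le2$. Hence $\|Z_v\|_1\le2D+1/64$. We then have
\begin{align}
\frac L{64}&\le\sum_{j=1}^L\frac1{n_j}\operatorname*{Avg}_{\pm}\Big\|\sum_{v\omega\text{ of level }j}\pm Y_{v\omega}\Big\|_1\label{eq:f1}\\
&\le\int\sum_{j=1}^L\frac1{n_j}\Big(\sum_{v\omega\text{ of level }j}Y_{v\omega}^2\Big)^{1/2}\label{eq:f2}\\
&\le5\max_v\|Z_v\|_1\le11D.\label{eq:f3}
\end{align}
In \eqref{eq:f1} the average is over all choices of signs, and each of the $L$ terms is at least $1/32-\eta$ by Lemma \ref{lem:mart}(iii). Line \eqref{eq:f2} is the Cauchy--Schwarz inequality for that average, applied at each point of the underlying measure space. Line \eqref{eq:f3} is Lemma \ref{lem:sob}, again applied pointwise and integrated. Thus $D\ge L/704$.
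\end{proof}

The two bounds together give the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every finite alphabet with at least two letters, every $k\ge2$ and every $N\ge k^2$,
\[
c\log\min\{k,\log N\}\le D(k,N)\le C\log\min\{k,\log N\}.
\]
The upper bound is attained by $\TU$.
\end{theorem}

\begin{proof}
Put $\mu=\min\{k,\log N\}\ge2$. Formula \eqref{eq:trie} is an $\ell_1$ distance. Theorem \ref{thm:upper} applies with $s=2N$, and then $\theta=O(\log\log N)$. This proves the upper bound.

Since $N/k\ge\sqrt N$, Theorem \ref{thm:lower} applies whenever $8L\,2^L\le\min\{k/2,(\log N)/(2C_0)\}$. When $\mu$ exceeds an absolute constant, some $L\ge\frac12\log\mu$ satisfies this condition. For smaller $\mu$, use $D(k,N)\ge1$.
\end{proof}

\subsection{Arbitrary distributions}

Lastly, we remove the assumption of balance.

\begin{theorem}\label{thm:all}
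There is a random weighted tree $\mathcal T$ with leaf set $\Sigma^k$ whose earth mover's distance $\EMD_{\mathcal T}$ is always at least $\EMD$ and satisfies
\[
\E_{\mathcal T}\,\EMD_{\mathcal T}(P,Q)\le8(1+\log k)\,\EMD(P,Q)
\]
for all distributions $P,Q$ on $\Sigma^k$. The least $L_1$ distortion of the set of all distributions is $\Theta(\log k)$.
\end{theorem}

\begin{proof}
Let $m=\lfloor\log k\rfloor$. For $0\le i\le m$ and a $k$-mer $x$, let $S_i(x)$ be the set of pairs $(w,a)$ such that $w$ has length $k-2^i+1$ and occurs at least $a\ge1$ times in $x$. Then $|S_i(x)|=2^i$. Order all such pairs uniformly at random, and let $h_i(x)$ be the first element of $S_i(x)$. If $x$ and $y$ are adjacent, the symmetric difference of $S_i(x)$ and $S_i(y)$ has at most two elements. Thus $h_i(x)\ne h_i(y)$ with probability at most $2^{1-i}$.

For $0\le j\le m+1$, the nodes of $\mathcal T$ at height $j$ are the classes of $k$-mers that agree on $h_j,\dots,h_m$. Those at height $0$ are singletons, and there is a single class at height $m+1$. Join each class at height $j\le m$ to the class at height $j+1$ containing it, by a branch of length $2^j$.

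If $x\ne y$ first share a class at height $j$, their tree distance is $2(2^j-1)$. This is at least $d(x,y)$, by Lemma \ref{lem:dist} if $j\le m$, and because $d\le k$ if $j=m+1$. Also $h_{j-1}(x)\ne h_{j-1}(y)$, so the tree distance is at most $\sum_i2^{i+2}\,\mathbf 1[h_i(x)\ne h_i(y)]$. Its expectation is at most $8(m+1)$ for adjacent $k$-mers, and hence at most $8(m+1)d(x,y)$ in general. Evaluating a minimizing flow for $\EMD(P,Q)$ in $\mathcal T$ gives the stated inequality.

An average of earth mover's distances on trees is an $L_1$ distance, so the distortion is $O(\log k)$. The lower bound is Theorem \ref{thm:main} with $N=4^k$.
\end{proof}

\section{Conclusion}

The tree formula behind EMDUnifrac extends to the de Bruijn graph only approximately, and we have found the order of the best approximation. For circular genomes of length $N\ge k^2$, a single trie loses a factor $O(\log\min\{k,\log N\})$, and every $L_1$ representation loses at least a constant multiple of this. For arbitrary distributions the loss is $\Theta(\log k)$. Over a fixed alphabet this is doubly logarithmic in the number of vertices, in contrast to the logarithmic loss on cubes, grids and diamond graphs.

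We have not optimized the constants, and the gap between them is large. We also leave open the range $k\le N<k^2$, where Theorems \ref{thm:upper} and \ref{thm:lower} remain valid but need not match.

\end{document}
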